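# Counting the Critical Points of the PageRank Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PageRank clustering algorithm of Chung and Tsiatas chooses its jumping constant among the critical points of the PageRank variance $\Phi(\alpha)$. We determine how many critical points there can be. Up to logarithmic factors, the maximum over connected simple graphs with $n$ vertices is $n^{7/23}$. For graphs with at most $m\ge 2n$ edges it is $\min\{n^{7/23},(m^4/n)^{1/19}\}$, which is $n^{3/19}$ in the sparse case. The lower bound comes from a method for adjusting many small eigenvalues of an unweighted graph with exponential precision. We also show that only $O(\log n)$ critical points can have small variance, and that these can be found without listing the others.

## 1. Introduction

A clustering method based on diffusion has to choose a scale. For personalized PageRank, the scale is set by the jumping constant $\alpha$. In [Chung and Tsiatas 12], the choice is made using the *PageRank variance* $\Phi(\alpha)$, which measures how far PageRank vectors move when PageRank is applied to them again. The exact version of their algorithm finds all the roots of $\Phi'$ and tries them in turn. They observe that several layers of clusters can produce several roots, but they do not ask how many roots are possible. We know of no earlier bound beyond the $O(n)$ that follows from the degree of $\Phi$ as a rational function.

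One might expect very few roots. The function $\Phi$ is a sum of identical bell curves centered at the logarithms of the Laplacian eigenvalues, and these centers lie in an interval of length $O(\log n)$. For Gaussian bell curves with centers in an interval of length $L$, the largest number of modes has order $L^2$ [Dytso et al. 20, Kashyap and Krishnapur 20, Polyanskiy and Wu 20]. This suggests the answer $\log^2 n$.

In this paper, we show that the answer is a power of $n$, and we find the exponent for every edge density. For general graphs it is $7/23$. Large numbers of roots do not come from layers of clusters. They force a long stretch of scales on which the eigenvalues are dense and $\Phi$ is almost constant.

For the upper bound, we count zeros by complex analysis, as in [Dytso et al. 20, Polyanskiy and Wu 20], and then apply the improved Cheeger inequality of [Kwok et al. 13]. For the lower bound, we aim at a sinusoidal density of centers, an idea used for Gaussians in [Polyanskiy and Wu 20]. We imitate this density by an equal-weight quadrature, using polynomial inequalities in the manner of [Bondarenko et al. 13, Kane 15, Gilboa and Peled 17].

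The main difficulty is to realize the quadrature nodes as eigenvalues. With real edge weights, Laplacian spectra can be prescribed [Colin de Verdière 88]. We need exponential precision in a small unweighted graph, and all its other eigenvalues also contribute to $\Phi$. We obtain this control by switching edges in a double cover, using the spectral splitting familiar from 2-lifts [Bilu and Linial 06].

Section 2 contains definitions, and Section 3 expresses $\Phi$ in terms of eigenvalues. The main theorem is stated in Section 4. We collect tools in Section 5 and prove the two bounds in Sections 6 and 7. The last section treats the roots at which $\Phi$ is small.

## 2. Preliminaries

All graphs $G=(V,E)$ are connected, simple, and unweighted, with $n\ge2$ vertices. We write $d_v$ for the degree of $v$, $D$ for the diagonal matrix of degrees, and $A$ for the adjacency matrix. A set $S$ has *volume* $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and *Cheeger ratio*
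$$h(S)=\frac{e(S,\bar S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}},$$
where $e(S,\bar S)$ counts the edges leaving $S$.

Let $W=(I+D^{-1}A)/2$. For $0<\alpha<1$ and a row vector $s$, the *personalized PageRank vector* is the solution of
$$\rho(\alpha,s)=\alpha s+(1-\alpha)\rho(\alpha,s)W.$$
We identify a vertex with its indicator vector. The *PageRank variance* is
$$\Phi(\alpha)=\sum_{v\in V}d_v\left\|\rho(\alpha,v)D^{-1/2}-\rho(\alpha,\rho(\alpha,v))D^{-1/2}\right\|_2^2 .$$

The normalized Laplacian $I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Their sum is $n$, and $\lambda_2\ge n^{-3}$ [Chung 97, Lemma 1.9].

Logarithms are natural, and $L=\log n$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform in all other parameters.

## 3. PageRank Variance and the Spectrum

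Put $x_i=\log\lambda_i$ for $i\geq2$, and define
$$K(t)=\bigl(2\cosh(t/2)\bigr)^{-4},\qquad F(x)=\sum_{i=2}^nK(x-x_i).$$

**Lemma 3.1.** *If $\beta=2\alpha/(1-\alpha)$, then $\Phi(\alpha)=F(\log\beta)$.*

**Proof.** We have $\rho(\alpha,s)=sR$ with $R=\beta(\beta I+I-D^{-1}A)^{-1}$. Hence $\Phi(\alpha)$ is the sum of the squared entries of $D^{1/2}(R-R^2)D^{-1/2}$. This matrix is symmetric with eigenvalues $\beta\lambda_i/(\beta+\lambda_i)^2$. For $i\ge2$, their squares are $K(\log\beta-x_i)$. □

Thus $\Phi$ and $F$ have the same number of critical points, and the same number of local minima. Direct calculation gives
$$\tfrac1{16}e^{-2|t|}\le K(t)\le\min\{\tfrac1{16},e^{-2|t|}\},\qquad K(t+2)\le0.3K(t)\ \text{ for }t\ge0, \tag{3.1}$$
and
$$K'(t)=-2\tanh(t/2)K(t),\qquad K''(t)=\frac4{(2\cosh(t/2))^4}-\frac{20}{(2\cosh(t/2))^6}. \tag{3.2}$$
In particular, the roots of $F'$ lie in $\mathcal I=[-3L,\log2]$, and there are finitely many of them.

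## 4. The Number of Roots

Let $Z(G)$ be the number of distinct roots of $\Phi'$ in $(0,1)$, and let
$$\zeta(n,m)=\min\left\{n^{7/23},\ (m^4/n)^{1/19}\right\}.$$

**Theorem 4.1.**

(i) *Every graph with $n$ vertices and at most $m$ edges satisfies $Z(G)\le C\,\zeta(n,m)\log^3n$.*

(ii) *For all sufficiently large $n$ and all $m\ge2n$, there is a graph with $n$ vertices and at most $m$ edges for which $\Phi$ has at least $c\,\zeta(n,m)/\log^6n$ local minima.*

Here is an outline of where $7/23$ comes from, ignoring logarithms. If $r$ roots lie close together, then $\Phi$ has a plateau of height at least $r$, over which $\beta$ varies by a factor $r^4$. The longest plateaus of height $r$ come from $r$ cliques of size $n/r$, attached by paths of length $(n/r)^{1/4}$. They run from $\beta=(r/n)^{9/4}$ to $\beta=(r/n)^{1/2}$. Solving $r^4=(n/r)^{7/4}$ gives $r=n^{7/23}$.

In proving the theorem, we may assume that $n$ is large.

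## 5. Facts about Zeros, Cuts, and Polynomials

We begin with the standard Blaschke product bound, written for a strip.

**Lemma 5.1.** *Let $f$ be analytic with $|f|\le M$ in the strip $|\mathrm{Im}\,z|<b$. If $f$ has $r$ distinct zeros in the real interval $[x_0-1,x_0+1]$, then*
$$|f(x+\mathrm iy)|\le M\exp\left(-\frac{r\cos(\pi y/2b)}{\cosh(\pi(|x-x_0|+1)/2b)}\right).$$

**Proof.** For a real zero $z_j$, the function $\tanh(\pi(z-z_j)/4b)$ maps the strip conformally onto the unit disk and vanishes at $z_j$. By the Schwarz lemma, we can divide $f$ by these functions in turn and keep the bound $M$. Now use
$$\left|\tanh\frac{s+\mathrm it}2\right|^2=\frac{\cosh s-\cos t}{\cosh s+\cos t}\le\exp\left(-\frac{2\cos t}{\cosh s}\right)\qquad(|t|<\pi/2).\qquad\square$$

**Lemma 5.2.** [Kwok et al. 13, Corollary 1.3(ii)] *For $4\le k<l\le n$, there are $\lfloor k/2\rfloor$ disjoint nonempty sets of vertices, each satisfying*
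$$h(S)\le C\,\frac{l\log^2k}{k}\cdot\frac{\lambda_k}{\sqrt{\lambda_l}}.$$

The remaining tools are for the lower bound. Let $N$ and $Q$ be large integers. Let $\mathcal P$ be the space of real polynomials $P(u)$ of degree at most $N$ that are divisible by $u^2(1-u)^2$. We use three related coordinates, $u\in(0,1)$, $y\in\mathbb R$, and $\theta\in(0,\pi)$:
$$u=\frac1{1+e^y}=\cos^2\frac\theta2,\qquad \omega(y)=\frac{dy}{d\theta}=2\cosh\frac y2 .$$
For $P\in\mathcal P$, write $p(y)=P(u)$ and $g(\theta)=P'(u)$. Then $g$ is a cosine polynomial of degree less than $N$, and $p'=-g/\omega^2$. We give $\mathcal P$ the norm
$$\|P\|=\int_0^\pi|g|\,d\theta=\int_{\mathbb R}\omega|p'|\,dy,$$
and we give linear functionals on $\mathcal P$ the dual norm. We have
$$\int_{\mathbb R}|p'|\,dy\le\|P\|,\qquad \max|g|\le N\|P\|,\qquad\int_0^\pi|g'|\,d\theta\le N\|P\|. \tag{5.1}$$
The second inequality follows by bounding the Fourier coefficients of $g$. The third is Bernstein's inequality in $L^1$. For this and for Markov's inequality below, see [Borwein and Erdélyi 95].

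Our quadrature nodes will be close to the points $j\tau$ with $|j|\le J$, where
$$\tau=\frac1{NQ^8},\qquad J=\left\lfloor\frac{2\log(NQ^2)}\tau\right\rfloor .$$
From now on, sums over $j$ have this range. Put $\omega_j=\omega(j\tau)$, so that $2\le\omega_j\le2NQ^2$.

**Lemma 5.3.** *Every $P\in\mathcal P$ satisfies the following:*

(i) *$|P(u)|+|P(1-u)|\le CN^3|u|^2\|P\|$ for complex $u$ with $|u|\le N^{-2}$.*

(ii) *$\left|\int_{\mathbb R}p\,dy-\tau\sum_jp(j\tau)\right|\le C\tau\|P\|$.*

**Proof.** By (5.1) and Markov's inequality, $|P^{(k)}|\le(2N^2)^{k-1}N\|P\|$ on $[0,1]$ for $k\ge1$. The Taylor expansions of $P$ at $0$ and $1$ start in degree two. Summing them gives (i).

On the cells $|y-j\tau|\le\tau/2$, the total error of the Riemann sum is at most $\tau\int|p'|\le\tau\|P\|$. Outside these cells, $\min\{u,1-u\}\le e^{-|y|}\le N^{-2}$. By (i), the integral of $|p|$ there is at most $CN^3e^{-2J\tau}\|P\|\le C\tau\|P\|$. □

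We allow the $j$th node to move in the interval $I_j=\{y:|y-j\tau|\le Q\tau\omega_j\}$. For a real vector $s=(s_j)$, define the functional
$$\Xi_s(P)=\tau\sum_js_j\omega_jp'(j\tau).$$

**Lemma 5.4.**

(i) *If $y_j$ and $y_j+s_j\omega_j$ lie in $I_j$ for all $j$, then*
$$\Bigl|\tau\sum_j\bigl(p(y_j+s_j\omega_j)-p(y_j)\bigr)-\Xi_s(P)\Bigr|\le CQ^{-5}\|s\|_\infty\|P\|.$$

(ii) *We have $\|\Xi_s\|\le2\|s\|_\infty$. Every functional $\mathcal E$ on $\mathcal P$ equals $\Xi_s$ for some $s$ with $\|s\|_\infty\le2\|\mathcal E\|$.*

**Proof.** Each $I_j$ has length at most $4Q^{-5}$, and $|\omega'|\le\omega/2$. Hence $\omega\asymp\omega_j$ on $I_j$, and a point $y$ lies in at most $CQ\omega(y)$ of these intervals. Also, $|p''|\le|g'|/\omega^3+|g|/\omega^2$. By (5.1),
$$\begin{aligned}\tau\sum_j\omega_j\int_{I_j}|p''|\,dy&\le C\tau Q\int_{\bigcup I_j}\omega^2|p''|\,dy\\&\le C\tau Q\int_0^\pi\bigl(|g'|+NQ^2|g|\bigr)d\theta\le CQ^{-5}\|P\|.\end{aligned} \tag{5.2}$$
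The oscillation of $p'$ on $I_j$ is at most $\int_{I_j}|p''|$, so the mean value theorem gives (i).

By (5.2), the sum $\tau\sum_j\omega_j|p'(j\tau)|$ is within $CQ^{-5}\|P\|$ of the integral of $\omega|p'|$ over the cells $|y-j\tau|\le\tau/2$. The complement of these cells has $\theta$-measure at most $C/(NQ^2)$. By (5.1), it contributes at most $CQ^{-2}\|P\|$ to the norm. Therefore
$$\tfrac12\|P\|\le\tau\sum_j\omega_j|p'(j\tau)|\le2\|P\|.$$
The upper bound gives the first assertion of (ii). For the second, embed $\mathcal P$ in $\ell^1$ by $P\mapsto(\tau\omega_jp'(j\tau))_j$, and extend $\mathcal E$ by the Hahn–Banach theorem. □

## 6. Analyzing Graphs with Many Roots

We first show that many nearby roots force a long, high plateau.

**Lemma 6.1.** *Suppose $x_0\in\mathcal I$ and $F'$ has more than $r$ roots in $[x_0-1,x_0+1]$, where $r$ is an integer with $L^2\le r\le n$. Put $\eta=100L/r$. Then*
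$$|F'(x)|\le n^{-8}\ \text{ for }|x-x_0|\le2\log(1/\eta),\qquad\text{and}\qquad F(x_0)\ge c/\eta.$$

**Proof.** Take $b=\pi-1/n$. In the strip $|\mathrm{Im}\,z|<b$, we have $|\cosh(z/2)|\ge c/n$. So $|F'|$ and $|F''|$ are at most $n^8$ there, by (3.2).

If $|x-x_0|\le2\log(1/\eta)$, then $\cosh(\pi(|x-x_0|+1)/2b)\le2/\eta$. Lemma 5.1 gives $|F'(x)|\le n^8e^{-r\eta/2}\le n^{-8}$.

By Rolle's theorem, Lemma 5.1 also applies to $F''$. Let $|x-x_0|\le1$ and $y=\pi-\eta$. Then $\cos(\pi y/2b)\ge\eta/4$ and $\cosh(\pi/b)\le1.6$, so
$$|F''(x+\mathrm i(\pi-\eta))|\le n^8e^{-r\eta/6.4}\le n^{-7}. \tag{6.1}$$

On the other hand, (3.2) gives
$$K''(t+\mathrm i(\pi-\eta))=4w^{-4}+20w^{-6},\qquad w=2\sinh\frac{t-\mathrm i\eta}2 .$$
Note that $\eta=o(1)$. For real $t$ with $|t|\ge10\eta$, we have
$$\left|\frac{\mathrm{Im}\,w}{\mathrm{Re}\,w}\right|=\frac{\tan(\eta/2)}{|\tanh(t/2)|}\le\frac16,\qquad|w|\le2\cosh(t/2).$$
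Both $w^{-4}$ and $w^{-6}$ then have arguments in $[-1,1]$, and $\mathrm{Re}\,K''(t+\mathrm i(\pi-\eta))\ge2K(t)$.

If $x$ were at distance at least $10\eta$ from every $x_i$, the left side of (6.1) would therefore be at least $2F(x)\ge cn^{-6}$. This is impossible. So every point of $[x_0-1,x_0+1]$ is within $10\eta$ of some $x_i$. At least $c/\eta$ of the $x_i$ thus lie within distance $2$ of $x_0$, and each contributes at least $K(2)$ to $F(x_0)$. □

Next we bound the length of a plateau in terms of its height.

**Lemma 6.2.** *Suppose $H\le F\le1.1H$ on $[x_-,x_+]$, where $H\ge1$ and $x_+-x_-\ge7$. Then*
$$e^{x_+-x_-}\le CL^3\min\left\{(n/H)^{7/4},\ m\,n^{-1/4}H^{-3/4}\right\}.$$

**Proof.** By (3.1), the plateau contains no interval of length $2$ outside $\mathcal I$. Hence $x_+<3$ and $x_+-x_-\le CL$. Since the eigenvalues sum to $n$, at least $n/3$ of them lie in $[1/2,2]$. They contribute at least $cne^{2x_+}$ to $F(x_+)$, so
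$$e^{x_+}\le C(H/n)^{1/2}. \tag{6.2}$$

Let $k$ be the number of eigenvalues that are at most $e^{x_-+4}$. By (3.1), the other eigenvalues contribute at most $0.3F(x_-+4)\le H/2$ to $F(x_-+2)$. Since $K\le1/16$, we get $k\ge8H$.

Let $l$ be the least index with $\lambda_l>e^{x_+-3}$. It exists because $\lambda_n>1$, and it satisfies $l>k$. Each unit interval in the plateau contains at most $CH$ of the $x_i$. Hence $l\le k+1+CHL\le CkL$.

Lemma 5.2 now gives at least $k/3$ disjoint sets with
$$h(S)\le CL^3e^{x_--x_+/2}. \tag{6.3}$$
One of them has at most $3n/k$ vertices. Since $G$ is simple and connected, this set satisfies
$$h(S)\ge\frac{e(S,\bar S)}{e(S,\bar S)+|S|(|S|-1)}\ge|S|^{-2}\ge c(H/n)^2 .$$
One of the sets has volume at most $6m/k$, and so has $h(S)\ge cH/m$. Comparing with (6.3), we obtain
$$e^{x_+-x_-}\le CL^3e^{x_+/2}\min\{(n/H)^2,\ m/H\}.$$
The lemma follows from (6.2). □

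**Proof of Theorem 4.1(i).** Let $r$ and $\eta$ be as in Lemma 6.1. Then Lemma 6.2 applies with $e^{x_+-x_-}=\eta^{-4}$ and $H\ge c/\eta$. It gives
$$\eta^{-23/4}\le CL^3n^{7/4},\qquad\eta^{-19/4}\le CL^3mn^{-1/4}.$$
Thus $1/\eta\le CL\,\zeta(n,m)$, and $r\le CL^2\zeta(n,m)=o(n)$. So every interval of length $2$ centered in $\mathcal I$ contains at most $CL^2\zeta(n,m)$ roots. We can cover $\mathcal I$ by $O(L)$ such intervals. □

## 7. Constructing Graphs with Many Roots

Let $m\ge2n$. We use the notation of Section 5 with
$$Q=\lceil L\rceil,\qquad N=\left\lfloor\frac{\zeta(n,m)}{Q^6}\right\rfloor,$$
and we set
$$\ell=\left\lceil(n/N)^{1/4}\right\rceil,\qquad\Lambda=\frac1{\ell^2Q^2},\qquad\beta_0=\frac\Lambda{N^2Q^6}.$$
Since $n^{3/19}\le\zeta(n,m)\le n^{7/23}$, both $N$ and $\ell$ exceed a fixed positive power of $n$. Moreover,
$$N\Lambda\le Q^{-2},\qquad n\le N\Lambda^{-2},\qquad J=O(NQ^9). \tag{7.1}$$
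To an eigenvalue $\lambda$ we assign the coordinates $y=\log(\lambda/\beta_0)$ and $u(\lambda)=\beta_0/(\beta_0+\lambda)$.

Let $U_t$ be the Chebyshev polynomial of the second kind, and put $f_t=U_t(3/2)$. These numbers are $1,3,8,21,\dots$, and $2\le f_{t+1}/f_t\le3$.

Our graph has a root vertex $v_*$. A *chain* of order $t$ and scale $\sigma$ between vertices $b$ and $b'$ is obtained as follows. Take a path $b,v_1,\dots,v_t,b'$, and join each $v_i$ to $v_*$. Then replace each of these $2t+1$ edges by a path of length $\sigma$.

A *unit* with parameter $d$ consists of a clique on $d+1$ vertices, one of which is called $a$, and two *blocks*, of scales $\sigma=\ell$ and $\sigma=1$. Each block has its own two terminals $b,b'$, and each terminal is joined to $a$ by a path of length $\ell$. Between the terminals we place $Q$ chains of scale $\sigma$ and order $t$, for every $t$ such that
$$Q\le f_t\le n^3\quad(\sigma=\ell),\qquad\qquad f_t\ge Q\ell\ \text{ and }\ t\le3N\quad(\sigma=1).$$
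The numbers of chains in the two blocks are $R_\ell\asymp Q^2$ and $R_1\asymp QN$. We define the *step* of a chain to be
$$\gamma=\frac\sigma{\ell R_\sigma^2f_t}.$$
In the block of scale $\ell$, the steps decrease from order $Q^{-5}$ to below $n^{-3}$. In the block of scale $1$, they decrease from above $n^{-2}$ to below $8^{-N}$. Consecutive steps differ by a factor of at most $3$. Hence
$$\text{for every }\xi\in[8^{-N},2Q^{-6}],\text{ there are }Q\text{ chains with a common step in }(\xi/3,\xi]. \tag{7.2}$$

The graph consists of two *twin* copies of a unit with parameter $d_j$, for each $|j|\le J$. Distinct units share only $v_*$. We attach leaves to $v_*$ to bring the number of vertices to $n$.

To *switch* a chain, take its edge $vb'$ at $b'$ and the twin edge $\bar v\bar b'$, and replace them by $v\bar b'$ and $\bar vb'$. The graph remains simple and connected, and no degree changes. Exchanging all twins remains an automorphism, so the spectrum splits into an even part and an odd part.

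Switching does not affect the even part. Odd functions vanish at $v_*$ and at the leaves. The odd part is therefore the union over $j$ of the roots of
$$\chi(\lambda)=\det\bigl((1-\lambda)D-A^{\pm}\bigr).$$
Here the matrices are restricted to one copy of the $j$th unit without $v_*$, and $A^\pm$ is its adjacency matrix with the sign $-1$ on each switched edge. We call these roots the *eigenvalues of the unit*. They are real and nonnegative.

The next lemma shows that a switch moves one eigenvalue by a controlled amount. Its effect on the other eigenvalues is also proportional to the step, even when the step is exponentially small.

**Lemma 7.1.** *Suppose $\ell d^2\Lambda\ge Q$. For any set of switched chains, the following hold.*

(i) *The unit has exactly one eigenvalue $\mu\le\Lambda$, and $\mu=(4+o(1))/(\ell d^2)$. Replacing $d$ by $d+1$ changes $\log\mu$ by $O(1/d)$.*

(ii) *If the unit has $n'$ vertices, its other eigenvalues satisfy $\sum_{\lambda>\Lambda}\lambda^{-2}=O(Q^3\Lambda^{-2}+n')$.*

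(iii) *Switching one more chain, of step $\gamma$, increases $\log\mu$ by an amount between $c\gamma$ and $C\gamma$. For every $P\in\mathcal P$, it changes $\sum_{\lambda>\Lambda}P(u(\lambda))$ by at most $C\gamma\|P\|/(NQ^{12})$.*

**Proof.** We compute $\chi$ by successive Schur complements, for complex $\lambda$ with $|\lambda|\le\Lambda$. Write $1-\lambda=\cos\varphi$ with $|\varphi|^2=O(\Lambda)$. After its interior vertices are eliminated, a path of length $\sigma$ contributes to its endpoints the matrix
$$w_\sigma\begin{pmatrix}c_\sigma&-1\\-1&c_\sigma\end{pmatrix},$$
where
$$c_\sigma=\cos\sigma\varphi=1+O(\sigma^2\Lambda),\qquad w_\sigma=\frac{\sin\varphi}{\sin\sigma\varphi}=\frac{1+O(\sigma^2\Lambda)}\sigma.$$
A switched edge reverses the off-diagonal signs.

On the vertices $v_1,\dots,v_t$ of a chain, we now have $w_\sigma$ times the tridiagonal matrix with entries $-1,3c_\sigma,-1$. That matrix has determinant $\hat f_t=U_t(3c_\sigma/2)$. In both blocks $t\sigma^2\Lambda=O(1/Q)$, using (7.1) when $\sigma=1$. The zeros of $U_t$ lie in $[-1,1]$, so $\hat f_t=(1+o(1))f_t$.

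Eliminating the chains of a block leaves on its terminals the matrix $\left(\begin{smallmatrix}B&-\Delta\\-\Delta&B\end{smallmatrix}\right)$, where
$$B=w_\ell c_\ell+w_\sigma\sum_{\text{chains}}\Bigl(c_\sigma-\frac{\hat f_{t-1}}{\hat f_t}\Bigr),\qquad\Delta=w_\sigma\sum_{\text{chains}}\frac{\pm1}{\hat f_t}.$$
The minus sign is for switched chains. Every chain has $f_t\ge Q\ell/\sigma$, and $f_t$ grows geometrically. Therefore
$$B(\lambda)=(1+o(1))B(0),\qquad B(0)\asymp R_\sigma/\sigma\ge cQ^2/\ell,\qquad|\Delta|=O(1/\ell). \tag{7.3}$$
Eliminating the terminals leaves at $a$ the contribution
$$Y=\sum_{\text{blocks}}\Bigl(2w_\ell c_\ell-\frac{2w_\ell^2}{B-\Delta}\Bigr)=\frac{4+o(1)}\ell.$$
Finally, the matrix on the other $d$ clique vertices has determinant $((1-\lambda)d+1)^{d-1}(1-\lambda d)$. The clique contributes $(1-\lambda)d-d/(1-\lambda d)$ at $a$. Altogether,
$$\chi=\chi_0\,\psi\prod_{\text{blocks}}(B^2-\Delta^2),\qquad\psi(\lambda)=(1-\lambda d)Y-\lambda d(d+1-\lambda d), \tag{7.4}$$
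where $\chi_0$ has no zeros in the disk and does not depend on the switches.

We prove (i). In the disk, $\psi=Y-(1+o(1))\lambda d^2$, and $Y=o(\Lambda d^2)$ by hypothesis. By Rouché's theorem, $\psi$ has exactly one zero $\mu$ there. It satisfies $\mu=(4+o(1))/(\ell d^2)=o(\Lambda)$. The other factors in (7.4) do not vanish, by (7.3).

Cauchy's estimate for $\psi+\lambda d^2$ gives $\psi'=-(1+o(1))d^2$ when $|\lambda|\le\Lambda/2$. Let a tilde denote the result of a switch or of replacing $d$ by $d+1$. By the mean value theorem,
$$\frac{\tilde\mu-\mu}\mu=\Bigl(\frac14+o(1)\Bigr)\,\ell\,(\tilde\psi-\psi)(\mu). \tag{7.5}$$
For the change in $d$, we have $(\tilde\psi-\psi)(\mu)=O(\mu d)=O(1/(\ell d))$. This proves (i).

For (ii), consider functions that sum to zero on the clique and vanish at $a$, at the terminals, and at the vertices $v_i$ of all chains of scale $\ell$. They form a subspace of codimension $O(Q^3)$. On it, the eigenvalue problem splits into three kinds of pieces:

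- the clique, with eigenvalues $1+1/d$;
- the chains of scale $1$, with eigenvalues at least $1/3$;
- $O(Q^3)$ paths, each with eigenvalues $1-\cos(\pi k/\ell)$ for $0<k<\ell$.

The inverse squares of these eigenvalues sum to $O(n'+Q^3\ell^4)$. By interlacing, the same bound holds for the unit once its lowest $O(Q^3)$ eigenvalues are omitted. All the omitted eigenvalues except $\mu$ exceed $\Lambda$, and $\ell^4\le\Lambda^{-2}$. This proves (ii).

For (iii), the switch decreases $\Delta$ by $2w_\sigma/\hat f_t$. By (7.3),
$$\tilde Y-Y=\frac{4+o(1)}{\ell^2\sigma f_tB(0)^2},\qquad\text{where}\quad\frac1{\ell^2\sigma f_tB(0)^2}\asymp\frac\gamma\ell.$$
We have $\tilde\psi-\psi=(1-\lambda d)(\tilde Y-Y)$ and $\mu d=o(1)$. The assertion about $\log\mu$ now follows from (7.5).

On the circle $|\lambda|=\Lambda$,
$$\Bigl|\frac{\tilde\psi}\psi-1\Bigr|\le\frac{C(1+\Lambda d)\gamma}{\ell\Lambda d^2}\le C\gamma,\qquad\Bigl|\frac{B^2-\tilde\Delta^2}{B^2-\Delta^2}-1\Bigr|\le\frac C{\ell\sigma f_tB(0)^2}\le C\gamma,$$
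and $(\lambda-\mu)/(\lambda-\tilde\mu)=1+O(\gamma)$. The function
$$q(\lambda)=\frac{\tilde\chi(\lambda)(\lambda-\mu)}{\chi(\lambda)(\lambda-\tilde\mu)}$$
is analytic in the disk, so $q=1+O(\gamma)$ throughout the disk. Its zeros and poles are the new and old eigenvalues above $\Lambda$. Cauchy's estimates for the coefficients of $\log q$ give
$$\Bigl|\sum_{\tilde\lambda>\Lambda}\tilde\lambda^{-k}-\sum_{\lambda>\Lambda}\lambda^{-k}\Bigr|\le Ck\gamma\Lambda^{-k}\qquad(k\ge1). \tag{7.6}$$

When $|\lambda|\ge2N^2\beta_0=2\Lambda/Q^6$, we have $|u(\lambda)|\le N^{-2}$. So Lemma 5.3(i) gives $|P(u(\lambda))|\le C\|P\|/N$ in that region, and there
$$P(u(\lambda))=\sum_{k\ge2}a_k\lambda^{-k},\qquad|a_k|\le\frac{C\|P\|}N\Bigl(\frac{2\Lambda}{Q^6}\Bigr)^k.$$
Multiplying (7.6) by $|a_k|$ and summing over $k\ge2$ completes the proof. □

We compare the spectrum of the whole graph with a sinusoidal density. Put $\kappa=N/4$, and define
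$$\mathcal S_G(P)=\tau\sum_{i=1}^nP(u(\lambda_i)),\qquad\nu(P)=\int_{\mathbb R}p(y)(2+\tau\cos\kappa y)\,dy.$$
Let $\Xi=\Xi_{(1,\dots,1)}$ and $\delta_k=4^{-k}\sqrt Q\,\tau$. Since switches only raise the low eigenvalues, we start with them slightly too low. In round $k$, our target is $\nu-4\delta_k\Xi$.

**Lemma 7.2.** *The parameters $d_j$ can be chosen so that Lemma 7.1 applies to every unit, the unswitched graph $G_0$ has $n$ vertices and at most $m$ edges, and*
$$\|\nu-4\delta_0\Xi-\mathcal S_{G_0}\|\le\delta_0.$$

**Proof.** Write $\beta_0e^{y_j}$ for the low eigenvalue of the $j$th unit. We want $y_j$ to be close to $j\tau-2\delta_0\omega_j$. The corresponding eigenvalue is $(1+o(1))\beta_0e^{j\tau}$, and it is at most $\Lambda/Q^2$.

The least $d$ allowed in Lemma 7.1 gives $\mu\asymp\Lambda/Q$, and $\mu\to0$ as $d\to\infty$. Let $d_j$ be the first allowed value for which $\mu$ falls below the desired eigenvalue. Then
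$$\frac1{d_j}\asymp\sqrt{\ell\beta_0}\,e^{j\tau/2}\le\frac{\omega_j}{\sqrt\ell NQ^4}=o(\tau\omega_j),$$
so Lemma 7.1(i) gives
$$y_j=j\tau-(2\delta_0+o(\tau))\omega_j. \tag{7.7}$$

We also have $d_j^2=O(\ell N^4Q^{12})$, and there are $O(NQ^9)$ units. By the choice of $N$, the cliques together have
$$O(Q^{15}N^{23/8}n^{1/8})=o(n)\text{ vertices},\qquad O(Q^{21}N^{19/4}n^{1/4})=o(m)\text{ edges}.$$
The blocks together have $O(NQ^9(Q^3\ell+QN^2))=o(n)$ vertices and edges. We can therefore add leaves to reach exactly $n$ vertices, with at most $n+o(m)\le m$ edges.

Delete the row and column of $v_*$ from the normalized Laplacian of $G_0$. By interlacing, the eigenvalue counting function changes by at most $1$ everywhere. Integration by parts shows that $\mathcal S_{G_0}(P)$ changes by at most $\tau\int|p'|\le\tau\|P\|$.

The resulting spectrum consists of two copies of the eigenvalues of each unit, and an eigenvalue $1$ for each leaf. By Lemmas 5.3(i) and 7.1(ii) and by (7.1), the eigenvalues above $\Lambda$ contribute at most
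$$C\tau N^3\beta_0^2\bigl(NQ^{12}\Lambda^{-2}+n\bigr)\|P\|\le C\tau\|P\|.$$
By (7.7) and Lemmas 5.3(ii) and 5.4, the low eigenvalues contribute
$$2\tau\sum_jp(y_j)=2\int_{\mathbb R} p\,dy-4\delta_0\Xi(P)+\bigl(O(\tau)+o(\delta_0)\bigr)\|P\|.$$
Finally, $|\int p\cos\kappa y\,dy|\le\|P\|$ by integration by parts. Since $\tau=o(\delta_0)$, the lemma follows. □

**Lemma 7.3.** *Some graph $G$ obtained from $G_0$ by switches satisfies $\|\nu-\mathcal S_G\|\le4^{-N}$.*

**Proof.** We construct $G_1,\dots,G_N$ so that the functionals $\mathcal E_k=\nu-4\delta_k\Xi-\mathcal S_{G_k}$ satisfy $\|\mathcal E_k\|\le\delta_k$. Lemma 7.2 is the case $k=0$.

Given $G_k$, use Lemma 5.4(ii) to write $\mathcal E_k=\Xi_s$ with $\|s\|_\infty\le2\delta_k$. We want to increase $y_j$, the coordinate of the low odd eigenvalue of the $j$th unit, by
$$(s_j+3\delta_k)\omega_j\in[\delta_k\omega_j,\ 5\delta_k\omega_j].$$
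Apply (7.2) to this unit with $\xi=4^{-k}\tau\omega_j=\delta_k\omega_j/\sqrt Q$. The intervals $(\xi/3,\xi]$ for different rounds are disjoint, so none of the resulting $Q$ chains has been switched before.

By Lemma 7.1(iii), each of these switches increases $y_j$ by an amount of order $\xi$. Switching $O(\sqrt Q)$ of the chains therefore gives the desired increase, with error $O(\xi)=o(\delta_k\omega_j)$. Doing this for every $j$ defines $G_{k+1}$. Over all rounds, $|y_j-j\tau|=O(\delta_0\omega_j)$, so $y_j$ stays in $I_j$.

The even part of the spectrum is unchanged. By Lemma 5.4, the low odd eigenvalues change $\mathcal S$ by $\Xi_s+3\delta_k\Xi$, up to an error of norm $o(\delta_k)$. The steps used in one unit sum to $O(\delta_k\omega_j)=O(\delta_kNQ^2)$. By Lemma 7.1(iii), the other odd eigenvalues change $\mathcal S$ in norm by at most
$$C\tau\cdot NQ^9\cdot\frac{\delta_kNQ^2}{NQ^{12}}=C\delta_kQ^{-9}.$$
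Since $4\delta_k-4\delta_{k+1}=3\delta_k$, we obtain
$$\|\mathcal E_{k+1}\|=\|\mathcal E_k+3\delta_k\Xi-(\mathcal S_{G_{k+1}}-\mathcal S_{G_k})\|=o(\delta_k).$$
This estimate is uniform in $k$, so $\|\mathcal E_{k+1}\|\le\delta_{k+1}$ for large $n$. For $G=G_N$, we conclude that $\|\nu-\mathcal S_G\|\le9\delta_N\le4^{-N}$. □

**Proof of Theorem 4.1(ii).** Take $G$ from Lemma 7.3. Let $|x|\le1/5$, so that $|e^x-1|\le1/4$. With $u=1/(1+e^y)$, we have
$$K(x-y)=u^2(1-u)^2e^{2x}\bigl(1+(e^x-1)u\bigr)^{-4}.$$
Truncate the power series of the last factor at degree $N-4$. This gives a polynomial $P_x\in\mathcal P$ with $\|P_x\|=O(1)$ and
$$|K(x-y)-P_x(u)|\le CN^34^{-N}u^2(1-u)^2=CN^34^{-N}K(y).$$
Apply Lemma 7.3 to $P_x$. Since $N$ exceeds a fixed positive power of $n$, we get
$$\tau F(\log\beta_0+x)=\int_{\mathbb R}K(x-y)(2+\tau\cos\kappa y)\,dy+O(3^{-N}).$$
The beta integral gives $\int K=1/6$ and
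$$\hat K(\kappa)=\int_{\mathbb R}K(y)e^{\mathrm i\kappa y}\,dy=\frac{|\Gamma(2+\mathrm i\kappa)|^2}6=\frac{\pi\kappa(1+\kappa^2)}{6\sinh\pi\kappa}\ge e^{-\pi N/4}.$$
Because $e^{\pi/4}<3$, it follows that
$$F(\log\beta_0+x)=\frac1{3\tau}+\hat K(\kappa)\bigl(\cos\kappa x+o(1)\bigr)\qquad(|x|\le1/5). \tag{7.8}$$
Hence $F$ has a local minimum between any two consecutive maxima of $\cos\kappa x$ in this range. This gives at least $N/70$ local minima. By Lemma 3.1 and the choice of $N$, the theorem is proved. □

## 8. Finding the Roots with Small Variance

The algorithm of [Chung and Tsiatas 12] keeps a root only if $\Phi(\alpha)\le\epsilon$. The minima in (7.8) are high and exponentially shallow, so it would examine and reject all of them. By Lemma 6.1, any large group of nearby roots is similarly high and flat. The following search avoids listing such roots.

> **Algorithm 1: Small-variance-roots**
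>
> **Input:** $G$ and $0<\epsilon\le1/32$
> **Output:** The roots of $\Phi'$ at which $\Phi\le\epsilon$
>
> Divide $\mathcal I$ into $O(\log n)$ cells of length at most $1/10$
> **for all** cells $[x,x']$ with $F'(x)\le0\le F'(x')$ **do**
> &emsp;Locate one root $z$ of $F'$ in the cell by bisection
> &emsp;**if** $F(z)\le\epsilon$ **then** report $\alpha=e^z/(2+e^z)$
> **end for**

**Theorem 8.1.** *For $0<\epsilon\le1/32$, the number of roots of $\Phi'$ with $\Phi\le\epsilon$ is at most*
$$1+\frac{\log(2n^3)}{\log(1/(16\epsilon))}.$$
*Each of them is the only root in its cell, and that cell passes the sign test in Algorithm 1.*

**Proof.** By (3.2), $K''>0$ wherever $K<1/25$. Let $z<z'$ be roots of $F'$ with $F(z),F(z')\le\epsilon$. If no $x_i$ lay between them, every summand of $F$ would be monotone on $[z,z']$, and hence at most $\epsilon$ there. Then $F$ would be strictly convex on $[z,z']$, which is impossible. So some $x_i$ lies between $z$ and $z'$. By (3.1), its distance from each is at least $\frac12\log(1/(16\epsilon))$. The bound follows, since $\mathcal I$ has length $\log(2n^3)$.

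By (3.2), we also have $|F'|\le2F$. Within distance $1/10$ of such a root, $F\le e^{1/5}/32<1/25$. Thus $F$ is strictly convex on the cell containing the root, which proves the second assertion. □

We remark that Theorem 4.1 leaves a factor of $\log^9n$ between its two bounds. We have not determined the correct power of the logarithm.
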